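# RATES OF CONVERGENCE FOR THE LOG SPECTRUM AND PHASE OF A NON-GAUSSIAN LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear process is observed at $T$ consecutive times. Its transfer function has smoothness $p>1/2$ and no zeros on the unit circle, but the filter may be two-sided and need not have minimum phase. The innovations have moments of all orders and an unknown law. One estimate is shown to recover the log spectrum and the phase, up to gain and delay, at the rate $T^{-p/(2p+1)}$ for every non-Gaussian law, and strictly faster for every law with infinite Fisher information. When the information is finite, no estimate is faster. Suppose further that the law has an atom, or that its Hellinger modulus $\omega$ satisfies a growth condition. Then the minimax rate is the solution of $T\varepsilon^{1/p}\omega(\varepsilon)=1$, provided that the filter is one-sided or that this solution exceeds $T^{1/2-p}$ by a power of $T$. Under the same proviso, this rate is attained without knowledge of the law for a class that includes all non-Gaussian log-concave laws and all laws with an atom.

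**Keywords.** Blind deconvolution; Fisher information; Hellinger distance; minimax rate; non-minimum phase; spectral density function.

## 1. INTRODUCTION

Consider a linear process $X_t=\sum_j a_jZ_{t-j}$, where $j$ ranges over all integers and the $Z_j$ are independent with a common law $P$ having mean zero and variance one. Its transfer function and spectral density function are

$$A(\lambda)=\sum_j a_j\exp(-ij\lambda),\qquad f(\lambda)=\frac{1}{2\pi}|A(\lambda)|^2 .$$

Kooperberg, Stone and Truong (1995) showed that, when $P$ is normal and the filter has smoothness $p>1/2$, a spline fitted to the periodogram estimates $\varphi=\log f$ at the rate $T^{-p/(2p+1)}$. Over the standard smoothness classes this is the best rate for Gaussian series; see Golubev, Nussbaum and Zhou (2010). For any other law two questions arise. The periodogram may discard information about $\varphi$, so the best rate is in doubt. Also, the phase of $A$ becomes identifiable, and one would like to know how well the whole filter can be recovered.

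Earlier work answers parts of these questions. Lii and Rosenblatt (1982) estimated the phase from higher-order spectra, and Donoho (1981) studied minimum entropy deconvolution. Breidt *et al.* (1991) and Gassiat (1993) treated noncausal autoregressions of fixed order with smooth innovation densities. Faster rates are known for causal autoregressions of fixed order with positive innovations (Feigin and Resnick, 1994). For discrete input, Gassiat and Gautherat (1999) bounded the deconvolution error in terms of the tail of the inverse filter. With independent observations, the role of the Hellinger distance in nonregular problems is classical (Ibragimov and Has'minskii, 1981), and exponents of the form $p/(\alpha p+1)$ occur in regression with irregular errors (Jirak, Meister and Reiss, 2014; Baraud, Birgé and Sart, 2017). Adaptation to an unknown symmetric error law was achieved by Stone (1975), and has been taken up for nonregular laws by Compton and Valiant (2025) and Compton and Schramm (2026).

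Here the filter is nonparametric, its phase is unrestricted, and the law is unknown and need not be symmetric. Among laws with moments of all orders, we show that the usual rate can be improved if and only if the Fisher information is infinite. One estimate achieves the improvement for all such laws, for the phase as well as the spectrum. Under a growth condition on the Hellinger modulus, or in the presence of an atom, we then find the minimax rate with no logarithmic gap. For example, with $p=2$ and exponential innovations it is $T^{-2/3}$ rather than $T^{-2/5}$. The exact rate is obtained for all one-sided filters, invertible or not. For general two-sided filters it is obtained only when it is slower than $T^{1/2-p}$ by a power of $T$.

The estimate alternates between fitting a spline score function to the residuals and correcting the inverse filter, and it halves the smoothing scale of the score at each stage. The main difficulty is that a residual depends on both past and future innovations, while the score varies on the same scale as the error to be removed. Martingale methods and Taylor expansion of the score are therefore unavailable, and two moment inequalities take their place.

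## 2. STATEMENT OF RESULTS

### 2.1 *Preliminaries*

For $g(\lambda)=\sum g_j\exp(-ij\lambda)$, set $\|g\|^2=\sum|g_j|^2$ and $|g|_1=\sum|g_j|$, and let $\Pi_Jg$ be the partial sum over $|j|\le J$. Fix $q\ge p>1/2$ and $M\ge2$.

CONDITION 1. *$P$ has mean zero, variance one and finite moments of all orders.*

CONDITION 2. *$|A|\ge 1/M$ and, for $l\ge0$,*
$$\sum_{|j|\ge l}a_j^2\le M^2(1+l)^{-2p},\qquad \sum_{j\le -l}a_j^2\le M^2(1+l)^{-2q}.$$

Let $\mathcal A$ be the class of real filters satisfying Condition 2. When $q=p$ the last inequality is redundant, and every filter allowed by Kooperberg, Stone and Truong (1995) belongs to $\mathcal A$ for some $M$. For one-sided filters, those with $a_j=0$ for $j<0$, we may take $q$ as large as we please.

If $g$ is continuous, periodic and free of zeros, there is exactly one integer $s$ such that $\exp(is\lambda)g(\lambda)$ has a continuous periodic logarithm. Write $\operatorname{Log}g$ for this logarithm minus its mean. Our target is
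$$\chi=\operatorname{Log}A ,$$
which determines $A$ up to a gain and a delay. The imaginary part of $\chi$ is the phase, and $2\operatorname{Re}\chi$ is the centered log spectrum $\varphi^\circ$.

Let $I(P)=\int (f_Z')^2/f_Z$ if $P$ has an absolutely continuous density $f_Z$, and let $I(P)=\infty$ otherwise. Let $P_w$ be the law of $Z+w$, where $Z$ has law $P$. Set $h^2(P',P'')=\int(\sqrt{dP'}-\sqrt{dP''})^2$ and
$$\omega(r)=\sup_{|w|\le r}h^2(P,P_w),\qquad \varepsilon_T=\inf\{r>0:Tr^{1/p}\omega(r)\ge1\}.$$
By the triangle inequality,
$$h(P,P_w)\le(1+|w|/r)\,\omega(r)^{1/2}. \tag{1}$$
Thus $cr^2\le\omega(r)\le2$ for $r\le1$, and $\varepsilon_T$ lies between constant multiples of $T^{-p}$ and $T^{-p/(2p+1)}$. The next two conditions are needed only for exact rates.

CONDITION 3. *Either $P$ has an atom, or there are positive constants $C$ and $\alpha_0$ such that $\omega(tr)\le Ct^{\alpha_0}\omega(r)$ for $0<t,r\le1$.*

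CONDITION 4. *Either $P$ has an atom, or it has a density $f_Z$ with the following property. For all small $|w|$, the line can be divided into a bounded number of intervals on each of which $f_Z(z-w)/[f_Z(z)+f_Z(z-w)]$ is monotone in $z$. Here $0/0=1/2$.*

### 2.2 *Spline Score Functions*

Set $\eta=1/(8p+4)$, $\tau=T^{3\eta-1}$ and $m_T=\lceil\log^2T\rceil$. A *piece* is a function $\vartheta((z-v)/s)$ with $v\in\mathbb R$ and $0<|s|\le T$, where the template $\vartheta$ is the indicator of $[-T,T]$. Let $\mathcal U$ consist of the nontrivial combinations $u=\sum\alpha_ju_j$ of at most $m_T$ pieces whose supports overlap only in null sets. These are splines of degree zero with free knots. Observe that $\mathcal U$ is invariant under translation.

Fix an even probability density $K$ in the Schwartz class whose Fourier transform vanishes outside $[-1,1]$, and set $H(z)=(1+z^2)^{-2}$. Write $K_r(z)=K(z/r)/r$, and define $H_r$ likewise. Given a scale $r$ and a bounded function $u$, set
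$$\psi=u*K_r,\qquad \Psi=(u^2*H_r)^{1/2}.$$
For a random variable $Y$, set
$$\sigma^2=EY^2,\quad \beta=E\psi'(Y),\quad \gamma=E[Y\psi(Y)]/\sigma^2,\quad \Lambda(u)=\beta-\gamma,$$
$$N(u)^2=E\Psi(Y)^2+\tau\sum\alpha_j^2\quad(u\in\mathcal U),\qquad Q=\sup_{u\in\mathcal U}\frac{|\Lambda(u)|}{N(u)}. \tag{2}$$
Then $N(u)^2=\sum\alpha_j^2N(u_j)^2$. The quantity $Q^2$ plays the part of the smoothed Fisher information of Stone (1975) and Gupta *et al.* (2022). The subtraction of $\gamma$ is familiar from independent component analysis (Hyvärinen, 1999).

### 2.3 *The Estimate*

The estimate is based on $X_1,\dots,X_T$. It depends on $p$ and on a number $\nu$ with $0<\nu<q-1/2$. Set $\rho=T^{-\nu}$. The *residuals* of a finite filter $B=\sum b_j\exp(-ij\lambda)$ are
$$Y_t=\sum_j b_jX_{t-j}+\rho G_t,$$
where the $G_t$ are independent standard normal variables, drawn afresh at each use. If a filter below is undefined or has $|B|_1>\log T$, it is replaced by $B=1$.

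*The initial filter.* This step follows Lii and Rosenblatt (1982) and Pan and Nikias (1988). Set $\ell=\lceil(\log T)^{4/(2p-1)}\rceil$. From the residuals of $B=1$ at times $t\le T/4$, compute the sample cumulants $\widehat\kappa_m(j_1,\dots,j_{m-1})$ of order $m$, and set
$$\widehat F_m(\lambda,\mu)=\sum_{|j_1|,\dots,|j_{m-1}|\le\ell}\widehat\kappa_m(j_1,\dots,j_{m-1})\exp(-ij_1\lambda-ij_2\mu).$$
Take the least $m$ in $[3,\log T]$ such that $\min|\widehat F_m|\ge1/\log T$. Let $\chi_0$ be the average over $\mu$ of $\operatorname{Log}\widehat F_m(\cdot,\mu)$, and set $B_0=\Pi_\ell\exp(-\chi_0)$.

*The runs.* Set $r_i=2^{-i}$ and $k_0=\lceil\log_2\log T\rceil$. Run $k$ starts from $B_0$ and has stages $i=k_0,\dots,k$, with sample sizes $n_i=\lfloor T/[40(k-i+1)^2]\rfloor$. We carry out runs $k_0,\dots,k_1$, where $k_1$ is the largest $k$ such that $n_ir_i^{1/p}\ge100$ at every stage.

Each stage receives two *segments* of $5n_i$ consecutive times. The segments of a run are disjoint and are placed in order in $(T/2,T]$. The middle fifth of a segment is its *window*, and "ave" denotes an average over $t$ in the window. With $r=r_i$, $n=n_i$ and current filter $B$, the stage proceeds as follows.

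(a) Compute the quantities in (2) for the empirical law of the residuals in the first window, and mark them with hats. Choose $u\in\mathcal U$ with $|\widehat\Lambda(u)|/\widehat N(u)\ge\widehat Q/2$. Set
$$\widehat\Gamma=nr^{1/p}\min(1,r^2\widehat Q^2),\qquad J=\lceil r^{-1/p}\min(\widehat\Gamma^{1/2},i)\rceil .$$

(b) Keeping this $u$ and the quantities with hats, compute in the second window
$$\widehat\Delta_j=\frac{\operatorname{ave}\{[\psi(Y_t)-\widehat\gamma Y_t]Y_{t-j}\}}{\widehat\sigma^2\widehat\Lambda(u)},\qquad 1\le|j|\le2J .$$

(c) Replace $B$ by $\Pi_J[B(1-\widehat\Delta)]$, where $\widehat\Delta(\lambda)=\sum\widehat\Delta_j\exp(-ij\lambda)$.

Run $k$ returns $\widehat\chi_k=-\operatorname{Log}B$ for its last filter, or zero if that filter has a zero.

*The choice of run.* In the manner of Lepskii (1990), set $\widehat\chi=\widehat\chi_k$ for the largest $k$ such that $\|\widehat\chi_k-\widehat\chi_l\|\le2r_l$ for $k_0\le l\le k$.

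### 2.4 *Rates of Convergence*

The law $P$ is fixed, and the symbols $O_P$ and $o_P$ are uniform over $A\in\mathcal A$. Call $b_T$ a *lower rate* if there is a $c>0$ such that, for all large $T$,
$$\inf_{\widetilde\varphi}\sup_{A\in\mathcal A}\Pr(\|\widetilde\varphi-\varphi^\circ\|\ge cb_T)\ge c .$$
The infimum is over all estimates, which may be randomized and may depend on $P$. A lower rate applies to $\chi$ as well.

THEOREM 1. *Suppose Conditions 1 and 2 hold.*

(i) *If $P$ is not normal, then $\|\widehat\chi-\chi\|=O_P(T^{-p/(2p+1)})$.*

(ii) *If $I(P)=\infty$, then $\|\widehat\chi-\chi\|=o_P(T^{-p/(2p+1)})$.*

(iii) *If $I(P)<\infty$, then $T^{-p/(2p+1)}$ is a lower rate.*

THEOREM 2. *Suppose Conditions 1–3 hold.*

(i) *$\varepsilon_T$ is a lower rate.*

*Suppose also that $P$ is not normal and that $\nu<q-1/2$ is chosen so that $T^{-\nu}=O(\varepsilon_T)$. When $q>p+1/2$, the choice $\nu=p$ serves for every $P$.*

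(ii) *There is an estimate $\widetilde\chi$, depending on $P$ and $\mathcal A$, such that $\|\widetilde\chi-\chi\|=O_P(\varepsilon_T)$.*

(iii) *If Condition 4 holds, then $\|\widehat\chi-\chi\|=O_P(\varepsilon_T)$.*

The lower bounds use only minimum phase filters. Thus, in the setting of Theorem 2(iii), ignorance of the phase and of the law costs at most a constant factor.

COROLLARY. *Suppose Conditions 1 and 2 hold and $P$ is not normal. Then $\widehat\chi$ attains the minimax rate in each of the following cases.*

(i) *$P$ is log-concave, and either $p>1$ and $\nu=p/(p+1)$, or $q>p+1/2$ and $\nu=p$. For uniform and exponential laws the rate is $T^{-p/(p+1)}$.*

(ii) *$P$ is a standardized gamma law with shape $\alpha<2$, and $p/(\alpha p+1)\le\nu<q-1/2$. The rate is $T^{-p/(\alpha p+1)}$.*

(iii) *$P$ has an atom, $q>p+1/2$ and $\nu=p$. The rate is $T^{-p}$.*

To estimate $\varphi$ itself, truncate $2\operatorname{Re}\widehat\chi$ so that it lies within one of $2\operatorname{Re}\chi_0$, which is uniformly consistent by Lemma 2 below. Then add the constant that makes the fitted spectral density integrate to the sample variance. The error is $O_P(\|\widehat\chi-\chi\|+T^{-1/2})$, so Theorem 1 also holds for $\varphi$. Rates faster than $T^{-1/2}$ are claimed only for $\varphi^\circ$ and the phase. We have not determined the exact rate when no $\nu$ meets the requirement of Theorem 2.

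## 3. PROOFS

Sections 3.1–3.5 prove the upper bounds, and $P$ is not normal there. Section 3.6 proves the lower bounds. Throughout, $T$ is large. The positive constants $c$, $C$ and $\delta$ may depend on $P$, $p$, $q$, $\nu$ and $M$, but not on $A$, $T$ or the stage. We use freely the bound $E|\sum x_jZ_j|^m\le C_m(\sum x_j^2)^{m/2}$ for $m\ge2$.

### 3.1 *The Initial Filter*

LEMMA 1. *For $g=A$ and $g=1/A$,*
$$|g|_1\le C,\qquad \|g-\Pi_Jg\|\le CJ^{-p},\qquad |g-\Pi_Jg|_1\le CJ^{1/2-p}.$$

PROOF. The first and third bounds follow from the second by the Schwarz inequality on dyadic blocks. For $A$, the second is part of Condition 2. The functions $1/A$ are therefore uniformly bounded and equicontinuous. Hence there is a trigonometric polynomial $R$, with bounded degree and coefficients, such that $D=1-RA$ satisfies $|D|\le1/6$.

For $n\le J/2$, a de la Vallée Poussin mean $D_n$ of $D$ has degree at most $J/n$ and satisfies $|D_n|\le1/2$ and $\|D-D_n\|\le C(n/J)^p$. For $n>J/2$, the function $D_n=0$ has the same properties. Thus $\|D^n-D_n^n\|\le Cn2^{-n}(n/J)^p$. Summing in $1/A=R\sum_{n\ge0}D^n$ gives a polynomial of degree at most $J+C$ within $CJ^{-p}$ of $1/A$. □

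By equicontinuity, the winding number of $A$ is bounded. After shifting the index of $Z$ and enlarging $M$, we may assume that it is zero. Then $A=a_*\exp\chi$, where $a_*$ is real and $1/M\le|a_*|\le M$.

LEMMA 2. *Both $|\chi_0-\chi|_1$ and $|B_0-a_*/A|_1$ are $O_P(\log^{-2}T)$.*

PROOF. Let $\kappa_m$ be the $m$th cumulant of $P$. The normal law is determined by its moments, so there is a least $m_0\ge3$ with $\kappa_{m_0}\ne0$. The added noise does not affect cumulants of order $m\ge3$. The untruncated population version of $\widehat F_m$ is therefore
$$F_m(\lambda,\mu)=\kappa_mA(0)^{m-3}A(\lambda)A(\mu)A(-\lambda-\mu).$$
Since $|A|_1\le C$, the Efron–Stein inequality shows that each sample joint moment of order at most $m_0$ has variance $O(1/T)$, uniformly in the lags. The number of these moments is at most a power of $\log T$. Truncation of the lags contributes $O(\ell^{1/2-p})$. Hence $|\widehat F_m-F_m|_1=O_P(\log^{-2}T)$ for $m\le m_0$, and $m_0$ is selected with probability tending to one.

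By Lemma 1, $|\widehat F_{m_0}/F_{m_0}-1|_1=O_P(\log^{-2}T)$. Moreover, $\operatorname{Log}F_{m_0}(\cdot,\mu)$ equals $\chi(\lambda)+\chi(-\lambda-\mu)$, whose average over $\mu$ is $\chi(\lambda)$. The first assertion follows because $|\cdot|_1$ is submultiplicative. The second follows from the first and Lemma 1. □

### 3.2 *The Available Information*

From now on, quantities in (2) without hats refer to
$$Y=\zeta=d_0Z+\rho G,\qquad 1/(2M)\le|d_0|\le2M,$$
where $G$ is standard normal and independent of $Z$. Let $Q_T(r)$ be the infimum of $Q$ over these $d_0$. All scales satisfy $T^{-p}\le r\le1/\log T$.

Write $\langle w\rangle=1+|w|/r$. We have $|H^{(m)}|\le C_mH$ and $H(y+v)\le CH(y)(1+|v|)^4$. Together with the Schwarz inequality, these give
$$|\psi^{(m)}(z+w)|\le C_mr^{-m}\Psi(z)\langle w\rangle^2,\qquad |(\Psi^2)^{(m)}(z+w)|\le C_mr^{-m}\Psi(z)^2\langle w\rangle^4 \tag{3}$$
for $m\ge0$. In particular, $\gamma^2\le CE\Psi(\zeta)^2$. Set $g(w)=E\psi(\zeta+w)$. Then $g'(w)$ is the value of $\beta$ for the translate $u(\cdot+w)$.

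The estimate $\widetilde\chi$ differs from $\widehat\chi$ only in having a second template at each scale. This template is bounded by one and vanishes outside $[-T,T]$; it is specified in the next proof. Sections 3.3–3.5 apply to both estimates.

LEMMA 3. (i) *$Q_T(r)\ge c$. If $I(P)=\infty$, then $\inf_rQ_T(r)\to\infty$.*

(ii) *In the setting of Theorem 2*(ii) *or* (iii), *$r^2Q_T(r)^2\ge c\,\omega(r)$ whenever $r\ge\max(\rho,2\varepsilon_T)$.*

PROOF. Suppose that $|u|\le1$, that $u$ vanishes outside an interval of length $T^2$, and that it has a bounded number of intervals of monotonicity. We claim that
$$Q\ge|\Lambda(u)|\,[8E\Psi(\zeta)^2+2m_T\tau]^{-1/2}. \tag{4}$$
Consider the levels $0$ and $\pm2^{-j}$, $0\le j\le\lceil\log_2T\rceil$. Round $u(z)$ without bias to one of the two adjacent levels, using a single uniform random variable for all $z$. The rounding map is monotone, so the result $\bar u$ has $O(\log T)$ steps. Also, $|\bar u|\le\min(1,2|u|+1/T)$. Since $\Lambda$ is linear, some realization has $|\Lambda(\bar u)|\ge|\Lambda(u)|$. This proves (4), which also holds trivially when $u$ is a piece.

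(i) Since $P$ is not normal, some $v\in C_c^1$ has $Ev'(Z)\ne E[Zv(Z)]$. Moreover, $I(P)$ is the supremum of $[Ev'(Z)]^2/Ev(Z)^2$ over $v\in C_c^1$ with $Ev(Z)^2>0$ (Huber, 1981, Chapter 4). By approximation and scaling, in both statements $v$ may be taken piecewise quadratic with $|v|\le1$. For $u(z)=v(z/d_0)$, uniformly in $r$ and $d_0$,
$$d_0\Lambda(u)\to Ev'(Z)-E[Zv(Z)],\qquad E\Psi(\zeta)^2\to Ev(Z)^2\textstyle\int H .$$
Since $|E[Zv(Z)]|^2\le Ev(Z)^2$, both assertions follow from (4).

(ii) Suppose first that $P$ has an atom at $z_0$. Let $u$ be the indicator of $[d_0z_0,d_0z_0+r]$. Then $g\ge0$ and $\int g=r$, and $g(0)\ge c$ because $\rho\le r$. Hence $|g'(w)|\ge c/r$ for some $w$. It follows that $Q\ge c/r-C$, which suffices.

Otherwise $\omega(r)\to0$ as $r\to0$, so $P_w$ has a density $f_w$. Let $R=C_1r$, where $C_1$ is a large constant, and choose $|w_0|\le R$ with $h^2(P,P_{w_0})=\omega(R)$. With $0/0=0$, set
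$$v=\frac{\sqrt{f_{w_0}}-\sqrt{f_0}}{\sqrt{f_{w_0}}+\sqrt{f_0}},\qquad \mu(w)=Ev(Z+w).$$
Then $|v|\le1$, $\mu(w_0)-\mu(0)=\omega(R)$ and $Ev(Z)^2\le\omega(R)$. By (1),
$$Ev(Z+w)^2\le(2+|w|/R)^2\omega(R). \tag{5}$$
Factor $f_{w+y}-f_w$ as a difference of squares. By the Schwarz inequality, (1) and (5),
$$|\mu(w+y)-\mu(w)|\le6(1+|y|/r)^2[\omega(r)\omega(R)]^{1/2},\qquad |w|\le R .$$
Take $u(z)=v(z/d_0)$. Then $g(d_0w)$ is an average of $\mu(w+y)$ over a distribution of $y$ whose second moment is at most $Cr^2$. By Condition 3, we can fix $C_1$ so that $|g(d_0w)-\mu(w)|\le\omega(R)/4$ for $w=0$ and $w=w_0$.

By the mean value theorem, a translate of $u$ by at most $|d_0|R$ has $|\beta|\ge c\,\omega(R)/r$. By (5), it has $E\Psi(\zeta)^2\le C\omega(R)$. Replacing $v$ by $v1_{[-T,T]}$ does not increase $\Psi$, and it changes $\beta$ by less than any power of $1/T$. This truncated function is the second template for $\widetilde\chi$. Under Condition 4 it has a bounded number of intervals of monotonicity. Thus (4) applies in either setting.

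Finally, $T\omega(r)\ge\max(r^{-1/p},cTr^2)\ge cT^{4\eta}$, so $m_T\tau\le\omega(r)$. Consequently, $Q\ge c\,\omega(r)^{1/2}/r-C$. Combining this with $Q\ge c$ completes the proof. □

### 3.3 *The Residuals*

At a stage with parameters $r$ and $n$, both $J$ and the degree of the current filter are at most
$$L=\ell+1+(nr^{-1/p})^{1/2}\le n/4 .$$
Residuals are needed only on the set $\mathcal W$ of times within $n/2$ of a window. They involve only observations at distance greater than $n$ from the ends of the segment.

Define the *truncated experiment* as follows. From each $X_t$ in a segment, delete the terms involving innovations that come after that segment. For the initial filter, delete those involving innovations after time $T/2$. The noise $\rho G_t$ conceals these deletions; a similar use of noise is made by Dwork *et al.* (2015).

LEMMA 4. *For each run, the joint laws of all its residuals, the initial ones included, in the actual and truncated experiments are within $T^{-\delta}$ in total variation.*

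PROOF. Condition on all the innovations. In each experiment the residuals form a succession of normal vectors with covariance $\rho^2$ times the identity, whose means are determined by the earlier vectors. Let $X_t'$ denote the truncated observations. Since $|B|_1\le\log T$, the Kullback–Leibler divergence is at most $(\log T)^2\rho^{-2}\sum(X_t-X_t')^2$, where the sum is over the observations used. Now $n\ge cT/\log^2T$, so by Condition 2 the expectation of this bound is at most $T^{1-2q+2\nu}(\log T)^C$. Apply Pinsker's inequality. □

We work in the truncated experiment until Section 3.5. Fix a segment, and let $\mathcal F$ be generated by the earlier innovations and noise. The current filter $B$ is $\mathcal F$-measurable. Write $BA=\sum d_j\exp(-ij\lambda)$. For $t\in\mathcal W$,
$$Y_t=\zeta_t+V_t,\qquad \zeta_t=d_0Z_t+\rho G_t,\qquad V_t=e_t+\sum_{s\ne t}d_{t-s}Z_s .$$
Here $s$ ranges over the segment, and $e_t$ is the contribution of the earlier innovations. The pairs $(Z_s,G_s)$ in the segment are independent of $\mathcal F$.

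Let $\theta$ be a small constant, to be fixed in Section 3.4. Constants that depend on it are written $C_\theta$. Set $C_0=1+2M\sup_{\mathcal A}|1/A|_1$. Call $B$ *good* at scale $r$ if
$$|B|_1\le C_0,\qquad \|BA-d_0\|\le\theta r,\qquad |d_0-a_*|\le2r_{k_0}-r .$$
Set
$$\Gamma=nr^{1/p}\min(1,r^2Q^2),\qquad \Gamma_*=nr^{1/p}\min(1,r^2Q_T(r)^2).$$
Then $\Gamma\ge\Gamma_*$ when $B$ is good. Call an event *negligible* if its intersection with the event that $B$ is good has probability at most $C_\theta(\Gamma_*^{-1/2}+T^{-\delta})$. In proving that events are negligible, we may assume that $B$ is good and that $\Gamma_*$ exceeds any given constant.

LEMMA 5. *Outside a negligible event, with $t$ ranging over $\mathcal W$,*
$$\sum e_t^6\le n(\theta r)^6,\qquad \sum e_t^2\le1,\qquad \max|e_t|\le rT^{\eta/20}, \tag{6}$$
$$\sum V_t^6\le Cn(\theta r)^6,\qquad \sum(Z_t^6+G_t^6)\le Cn . \tag{7}$$

PROOF. The sequence $e_t$ results from applying $B$ to the contribution of the earlier innovations to $X_t$. That contribution has $m$th absolute moment at most $C_mn^{-pm}$, and $n^{-p}\le r\Gamma_*^{-p}$. Since $|B|_1\le C_0$ and $p>1/2$, the inequalities of Young and Markov give (6).

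Now condition on $\mathcal F$, and split $V_t-e_t$ according to whether $|t-s|\le2L$. The near parts are $4L$-dependent, with $m$th absolute moments at most $C_m(\theta r)^m$. By Chebyshev's inequality they satisfy the first bound in (7), except with probability $CL/n\le C(\ell/n+\Gamma_*^{-1/2})$. For the far parts, use Markov's inequality and
$$\sum_{|j|>2L}d_j^2\le CL^{-2p}\le Cr^2\Gamma_*^{-p}.$$
The last bound in (7) follows from Chebyshev's inequality. □

The event (6) belongs to $\mathcal F$. In the remaining arguments about a segment, expectations are conditional on $\mathcal F$ and (6) is assumed. Let $E_s$ integrate out $(Z_s,G_s)$, and set $\partial_s=1-E_s$. The next result is the discrete form of the standard $L_2$ bound for a Skorokhod integral.

LEMMA 6. *If $E_tF_t=0$ for each $t$, then*
$$E\Big(\sum_tF_t\Big)^2\le\sum_t\Big[EF_t^2+\sum_{s\ne t}E(F_t-F_t^{(s)})^2\Big],$$
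*where $F_t^{(s)}$ is obtained by setting $Z_s=G_s=0$.*

PROOF. The $\partial_s$ are commuting orthogonal projections, and $\partial_tF_t=F_t$. Thus $E(F_tF_s)=E(\partial_sF_t\cdot\partial_tF_s)$, and the left side is at most $\sum_{s,t}E(\partial_sF_t)^2$. Finally, $\partial_sF_t=\partial_s(F_t-F_t^{(s)})$. □

Choosing a score from the data requires a bound that is uniform over pieces.

LEMMA 7. *Outside a negligible event, for every piece $u$ and each of the functions $\xi(z)=r\psi'(z)$, $z\psi(z)$ and $\Psi(z)^2$,*
$$|\operatorname{ave}[\xi(Y_t)-E_t\xi(Y_t)]|\le CT^\eta n^{-1/2}N(u).$$

PROOF. Fix $u$ and $\xi$, and set $b^2=E\Psi(\zeta)^2$. The summands are $U_t=U(\zeta_t,V_t)$, where $U(z,w)=\xi(z+w)-E\xi(\zeta+w)$. Since $\Psi\le C$, it follows from (3) that
$$\Big|\frac{\partial^lU}{\partial w^l}(z,w)\Big|\le C_lr^{-l}(1+|z|)[\Psi(z)+b]\langle w\rangle^4,\qquad l\ge0 .$$
We claim that, for every even $m$,
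$$E\Big(\sum U_t\Big)^m\le C_mT^{\eta m/2}(1+nb^2)^{m/2}. \tag{8}$$

Consider a term $E(U_{t_1}\cdots U_{t_m})$. Let $\Sigma$ be the set of indices that occur exactly once. Let $m_1=|\Sigma|$, and let $m_2$ be the number of distinct repeated indices, so that $m_1+2m_2\le m$. Expand each factor as
$$U_t=\sum_{\Omega\subset\Sigma\setminus\{t\}}\nabla_\Omega U_t .$$
Here $\nabla_\Omega U_t$ is the mixed difference of $U(\zeta_t,\cdot)$ with increments $d_{t-s}Z_s$, $s\in\Omega$, taken at the point $V_t-\sum_{s\in\Sigma\setminus\{t\}}d_{t-s}Z_s$. Since $|d_j|\le r$ for $j\ne0$,
$$|\nabla_\Omega U_t|\le C_m[\Psi(\zeta_t)+b](1+|\zeta_t|)\Big(\langle V_t\rangle+\sum_{s\in\Sigma}|Z_s|\Big)^4\prod_{s\in\Omega}\frac{|d_{t-s}Z_s|}{r}.$$

Suppose that some $s\in\Sigma$ belongs to none of the sets $\Omega$ in a product of such differences. Then $(Z_s,G_s)$ enters only the factor with $t=s$, which $E_s$ annihilates, so the product has mean zero. In every other product, each $s\in\Sigma$ belongs to the set $\Omega$ of a factor with some index $t(s)\ne s$. Keep the ratios $|d_{t(s)-s}|/r$, and bound the other such ratios by one.

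Apart from the factors $\Psi(\zeta_t)+b$, what remains is a variable whose $L_l$ norms are $O(T^{\eta m/5})$ for every $l$, by (6). Truncate it at $T^{\eta m/2}$ and use the independence of the $\zeta_t$. The absolute mean of the product is then at most
$$C_m(T^{\eta m/2}b^{m_1+2m_2}+T^{-m})\prod_{s\in\Sigma}|d_{t(s)-s}|/r .$$

Fix the pattern of coincidences among the indices and the directed graph $s\mapsto t(s)$, and sum over the values of the indices. A vertex of $\Sigma$ with no incoming edge can be summed out at a cost of $\sqrt n$, by the Schwarz inequality. Repeating this leaves disjoint cycles and isolated repeated indices. The matrix with entries $1_{t\ne s}|d_{t-s}|/r$ has Hilbert–Schmidt norm at most $\sqrt n$, so a cycle of length $l\ge2$ costs at most $n^{l/2}$. A repeated index costs $n$. The total cost is $n^{m_1/2+m_2}$, which proves (8).

Since $\tau\ge1/n$, (8) gives the stated bound for a fixed piece, except with probability smaller than any power of $1/T$. Recall that a piece has a location parameter and a scale parameter. On (7), both averages and $N(u)^2$ are Lipschitz in these parameters with constant $T^C$. When the location exceeds $T^3$ in absolute value, both averages are $O(1/T)$. A union bound over a grid of $T^C$ pieces completes the proof. □

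### 3.4 *One Stage*

The score $\psi$ is far from linear at scale $r$, but its mean $g$ is controlled by $Q$. Indeed, $|\beta|\le|\Lambda(u)|+CN(u)\le CQN(u)$ for $u\in\mathcal U$, since $Q\ge c$. Apply this to the translates of $u$ and use (3). This gives the case $m=1$ of
$$|g^{(m)}(w)|\le Cr^{1-m}QN(u)\langle w\rangle^2,\qquad m=1,2. \tag{9}$$
For $m=2$, let $\widetilde K$ be a Schwartz function whose Fourier transform equals one on $[-1,1]$. Then $K=K*\widetilde K$, so $g''=g'*(\widetilde K_r)'$, and the case $m=1$ applies.

LEMMA 8. *Let $\theta$ be sufficiently small. Outside a negligible event, $Q/4\le\widehat Q\le4Q$, and the function $u$ selected in step* (a) *satisfies*
$$|\Lambda(u)|\ge cQN(u),\qquad |\widehat\gamma-\gamma|\le C\theta N(u),\qquad \Big|\frac{\widehat\sigma^2\widehat\Lambda(u)}{d_0^2\Lambda(u)}-1\Big|\le C\theta .$$

PROOF. We have $nr^2Q^2\ge\max(r^{-1/p},cnr^2)\ge cn^{4\eta}$. Hence $m_T^{1/2}T^\eta n^{-1/2}=o(\min(1,rQ))$. Also, $T^\eta(n\tau)^{-1/2}\to0$. Sum the bounds of Lemma 7 over the pieces of any $u\in\mathcal U$. For $\xi=\psi'$, $z\psi$ and $\Psi^2$, the quantity $\operatorname{ave}[\xi(Y_t)-E_t\xi(Y_t)]$ is then, respectively, $o(QN(u))$, $o(N(u))$ and $o(N(u)^2)$, uniformly in $u$.

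By (7), $\operatorname{ave}(|V_t|\langle V_t\rangle^4)\le C\theta r$. Use the mean value theorem, with (9) for $\psi'$ and (3) for the other two functions. The three quantities $|\operatorname{ave}E_t\xi(Y_t)-E\xi(\zeta)|$ are then at most $C\theta QN(u)$, $C\theta N(u)$ and $C\theta N(u)^2$. By (7) and Chebyshev's inequality, $|\widehat\sigma^2-d_0^2|\le C\theta$ outside a negligible event. Thus, for all $u\in\mathcal U$,
$$|\widehat\Lambda(u)-\Lambda(u)|\le C\theta QN(u),\qquad |\widehat\gamma-\gamma|\le C\theta N(u),\qquad \tfrac12\le\widehat N(u)/N(u)\le2 .$$
The conclusions follow from these bounds and the definition of the selected function. □

On this event,
$$r^{-1/p}\min(\Gamma^{1/2}/4,i)\le J\le C\Gamma^{1/2}r^{-1/p},\qquad \frac{J}{n\min(1,r^2Q^2)}\le C\Gamma_*^{-1/2}. \tag{10}$$
Moreover, $Jr^2=o(1)$, because $J\le1+i2^{i/p}$ and $p>1/2$.

We pass to the second segment, for which everything computed in step (a) is $\mathcal F$-measurable. The correction $\widehat\Delta$ is unchanged when $u$ is multiplied by a constant, so we take $N(u)=1$.

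LEMMA 9. *Let $\psi$ be either the selected score or the function $\psi(z)=z$, for which $\beta=\gamma=1$. Outside a negligible event,*
$$\sum_{1\le|j|\le2J}\Big[\operatorname{ave}\{\psi(Y_t)Y_{t-j}\}-d_0\beta d_j-\frac{\sigma^2\gamma}{d_0}d_{-j}\Big]^2\le C(Q\theta^2r)^2 .$$

PROOF. For $\psi(z)=z$, take $\Psi(z)=1+|z|$. In both cases the first bound in (3) holds, (9) holds with $N(u)=1$, and $E\Psi(\zeta)^2\le C$. We also have $E[\Psi(\zeta)^2Z^2]\le C\sqrt T$. For the selected score, this follows from $\Psi^2\le C/\tau$ on splitting at $Z^2=\sqrt T$.

Set $g_0=g-g(0)$ and $U_t=\psi(Y_t)-g(V_t)$, so that $E_tU_t=0$. Then $\psi(Y_t)Y_{t-j}$ is the sum of the six terms
$$g(0)Y_{t-j},\qquad U_t(Y_{t-j}-d_{-j}Z_t),\qquad g_0(V_t-d_jZ_{t-j})\zeta_{t-j},$$
$$g_0(V_t)V_{t-j},\qquad [g(V_t)-g(V_t-d_jZ_{t-j})]\zeta_{t-j},\qquad d_{-j}U_tZ_t .$$
Denote their averages by $S_{1j},\dots,S_{6j}$.

Since $|g(0)|\le C$, $|BA|_1\le C$ and $\sum e_t^2\le1$, we have $ES_{1j}^2\le C/n$.

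Let $F_t$ be the second term. Its second factor does not involve $(Z_t,G_t)$, so $E_tF_t=0$. By (3), $|U_t|\le C[\Psi(\zeta_t)+1]\langle V_t\rangle^2$ and, for $s\ne t$,
$$|U_t-U_t^{(s)}|\le C[\Psi(\zeta_t)+1]\,r^{-1}|d_{t-s}Z_s|(\langle V_t\rangle+|Z_s|)^2 .$$
The factor $\Psi(\zeta_t)+1$ is independent of all the others that occur. Therefore $EF_t^2\le C\langle e_t\rangle^4\langle e_{t-j}\rangle^2$ and
$$E(F_t-F_t^{(s)})^2\le C\langle e_t\rangle^4\langle e_{t-j}\rangle^2(r^{-2}d_{t-s}^2+d_{t-j-s}^2).$$
Lemma 6 and (6) give $ES_{2j}^2\le C/n$.

The third term is annihilated by $E_{t-j}$. By (9), its mean square is at most $CQ^2r^2\langle e_t\rangle^6$. It does not involve $(Z_t,G_t)$, and for $s\ne t,t-j$ the change caused by setting $Z_s=0$ has mean square at most $CQ^2d_{t-s}^2\langle e_t\rangle^4$. Lemma 6, with the terms indexed by $t-j$, gives $ES_{3j}^2\le CQ^2r^2/n$. By (10) and Markov's inequality,
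$$\sum_j(S_{1j}^2+S_{2j}^2+S_{3j}^2)\le(Q\theta^2r)^2$$
outside a negligible event.

By (7) and (9), $|S_{4j}|\le CQ\theta^2r^2$. This suffices because $Jr^2\le1$.

By the bound on $g''$, the fifth term differs from $\beta d_jZ_{t-j}\zeta_{t-j}$ by at most
$$CQ|d_jZ_{t-j}\zeta_{t-j}|\,(|V_t|/r+\theta|Z_{t-j}|)(\langle V_t\rangle+|Z_{t-j}|)^2 .$$
By (7) and Hölder's inequality, the average of this bound is at most $CQ\theta|d_j|$. Furthermore, $\sum_jd_j^2[\operatorname{ave}(Z_{t-j}\zeta_{t-j})-d_0]^2$ has mean at most $Cr^2/n$. Hence $\sum_j(S_{5j}-d_0\beta d_j)^2\le C(Q\theta^2r)^2$ outside a negligible event.

Finally, apply Lemma 6 to $U_tZ_t-E_t(U_tZ_t)$, using the bounds on $U_t$ above. The average has mean square at most $C\sqrt T/n$, so it is at most $\theta$ in absolute value outside a negligible event. Now $E_t(U_tZ_t)$ is $E[\psi(\zeta+w)Z]$ evaluated at $w=V_t$. By (3) and (7), its average is within $C\theta$ of
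$$E[\psi(\zeta)Z]=\sigma^2\gamma/d_0+O(\rho).$$
Thus $|S_{6j}-\sigma^2\gamma d_{-j}/d_0|\le C\theta|d_{-j}|$. The lemma follows, since $\sum_{j\ne0}d_j^2\le\theta^2r^2$ and $Q\ge c$. □

LEMMA 10. *Let $\theta$ be sufficiently small. Outside a negligible event, the filter $B'$ produced by the stage is good at scale $r/2$, has no zeros, and satisfies $\|\operatorname{Log}B'+\chi\|\le r$.*

PROOF. Take the expansion of Lemma 9 for the selected score, and subtract $\gamma$ times the expansion for $\psi(z)=z$. The terms in $d_{-j}$ cancel, and $d_0\Lambda(u)d_j$ remains. By Lemma 8, replacing $\gamma$ by $\widehat\gamma$ adds an error of norm at most $CQ\theta^2r$. Dividing by $\widehat\sigma^2\widehat\Lambda(u)$, we obtain
$$\|d_0\widehat\Delta-\Pi_{2J}D\|\le C\theta^2r,\qquad D=BA-d_0 .$$
In particular, $|\widehat\Delta|_1\le C\sqrt J\,\theta r\le C\theta$, so $\|D\widehat\Delta\|\le C\theta^2r$. Hence
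$$B(1-\widehat\Delta)=[d_0+(D-\Pi_{2J}D)+R]/A,\qquad \|R\|\le C\theta^2r .$$
Apply $\Pi_J$. Only the coefficients of $1/A$ beyond lag $J$ contribute to the image of the middle term. By Lemma 1,
$$\|B'-d_0/A\|\le C(\theta^2r+\theta rJ^{1/2-p}+J^{-p}).$$
Fix $\theta$ small. By (10), when $\Gamma_*$ and $T$ are large, $\|B'A-d_0\|\le\theta r/2$. So the constant coefficient moves by at most $\theta r/2$, and the other coefficients have norm at most $\theta r/2$.

Since $B'$ has degree at most $J$,
$$|B'-d_0/A|_1\le C(\sqrt J\,r+J^{1/2-p})=o(1).$$
Thus $|B'|_1\le C_0$, and $B'A/d_0$ is uniformly close to one. Therefore
$$\|\operatorname{Log}B'+\chi\|=\|\operatorname{Log}(B'A)\|\le C\theta r\le r .\qquad\square$$

### 3.5 *The Upper Bounds*

For $s=r_{k_*}$ with $k_*\ge k_0$ and $s\ge T^{-p}$, set
$$\Gamma_T(s)=Ts^{1/p}\min\Big\{1,\ \min_{k_0\le i\le k_*}r_i^2Q_T(r_i)^2\Big\}.$$
We claim that, in the actual experiment,
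$$\Pr(\|\widehat\chi-\chi\|>3s)\le C\Gamma_T(s)^{-1/2}+o(1), \tag{11}$$
and likewise for $\widetilde\chi$.

We may assume that $\Gamma_T(s)$ is large, in which case $k_*\le k_1$. By Lemma 2, $B_0$ is good at scale $r_{k_0}$ with probability tending to one. At stage $i$ of run $k\le k_*$,
$$\Gamma_*\ge c\,\Gamma_T(s)\,2^{(k_*-i)/p}(k-i+1)^{-2}.$$
The sum of $\Gamma_*^{-1/2}$ over these $O(\log^2T)$ stages is at most $C\Gamma_T(s)^{-1/2}$. By Lemmas 4 and 10, except with the probability allowed in (11), $\|\widehat\chi_k-\chi\|\le r_k$ for all $k\le k_*$. Run $k_*$ then meets the selection criterion. The selected estimate is therefore within $2s$ of $\widehat\chi_{k_*}$, which proves (11).

Take $s$ within a factor of two of $bT^{-p/(2p+1)}$, where $b$ is a positive constant. By Lemma 3(i), $\liminf\Gamma_T(s)\ge cb^{2+1/p}$, and $\Gamma_T(s)\to\infty$ for every $b$ if $I(P)=\infty$. This proves parts (i) and (ii) of Theorem 1.

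Next take $s$ within a factor of two of $b\varepsilon_T$, where $b$ is large enough that $s\ge\max(\rho,2\varepsilon_T)$. By Lemma 3(ii) and the monotonicity of $\omega$,
$$\Gamma_T(s)\ge cTs^{1/p}\omega(s)\ge cb^{1/p}.$$
This proves parts (ii) and (iii) of Theorem 2.

### 3.6 *The Lower Bounds*

Kullback–Leibler divergences between translates of $P$ may be infinite, so we bound the mutual information, denoted by $\operatorname{MI}$, directly.

LEMMA 11. *If $W$ is independent of $Z$ and $EW^6\le C\varepsilon^6$, then*
$$\operatorname{MI}(W;W+Z)\le C\sum_{k\ge0}\omega(2^{-k}\varepsilon).$$

PROOF. For each integer $k$, let $W_k$ be $W$ rounded toward zero to a multiple of $2^k\varepsilon$. The corresponding partitions are nested. They determine $W$ as $k\to-\infty$, and the entropy of $W_k$ tends to zero as $k\to\infty$. Hence
$$\operatorname{MI}(W;W+Z)=\sum_k\operatorname{MI}(W_k;W+Z\mid W_{k+1}).$$

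Given $W_{k+1}$, the variable $W$ lies in an interval of length at most $2^{k+2}\varepsilon$, and $W_k$ takes at most three values. Let $\pi_l$ be their probabilities, let $R_l$ be the corresponding laws of $W+Z$, and set $R=\sum\pi_lR_l$. By convexity, $h^2(R_l,R)\le(1-\pi_l)\omega(2^{k+2}\varepsilon)$.

If $dR'/dR\le b$, the Kullback–Leibler divergence of $R'$ from $R$ is at most $(2+\log b)h^2(R',R)$ (Birgé and Massart, 1998, Lemma 5). Apply this with $b=1/\pi_l$, and use $1-\pi_l\le\log(1/\pi_l)$. The $k$th term is then at most $3\omega(2^{k+2}\varepsilon)$ times the conditional entropy of $W_k$ given $W_{k+1}$.

This entropy is at most $\log3$. It is also at most $C\Pr(|W|\ge2^k\varepsilon)^{1/2}\le C2^{-3k}$. By (1), $\omega(2^{k+2}\varepsilon)\le C4^k\omega(\varepsilon)$ for $k\ge-2$. Summation over $k$ gives the result. □

Let $J$ be a large integer, and set $m=2J+1$, $\varepsilon=(2m)^{-p}$ and $\lambda_l=2\pi l/m$. Let $F(\lambda)=[\sin(m\lambda/2)/(m\sin(\lambda/2))]^2$. For $x\in[-1,1]^J$, set
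$$A_x(\lambda)=1+\varepsilon\exp(-im\lambda)\sum_{l=1}^Jx_l[F(\lambda-\lambda_l)+F(\lambda+\lambda_l)].$$
The $m$ translates of $F$ by multiples of $2\pi/m$ sum to one, so $|A_x-1|\le\varepsilon$. The coefficients of $A_x-1$ are real and lie at lags $1,\dots,2m-1$. Thus $A_x$ belongs to $\mathcal A$ and has minimum phase, and $\log A_x$ involves only positive lags.

The sum defining $A_x$ has degree less than $m$ and equals $x_l$ at $\pm\lambda_l$. For such a polynomial, the mean square over the $m$ grid points is at most twice the squared norm. Consequently,
$$\|\varphi_x^\circ-\varphi_y^\circ\|^2=2\|\log A_x-\log A_y\|^2\ge\tfrac12\|A_x-A_y\|^2\ge\frac{\varepsilon^2|x-y|^2}{2m}. \tag{12}$$

PROOF OF THEOREM 2(i). Suppose first that $P$ has no atom. By the Gilbert–Varshamov bound, there are at least $\exp(J/8)$ sign vectors that differ pairwise in at least $J/4$ places. Let $x$ be uniform on them. Write $X_t=Z_t+W_t$, where $W_t$ is a function of $x$ and the earlier innovations, and $EW_t^6\le C\varepsilon^6$. By the chain rule, Lemma 11 and Condition 3,
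$$\operatorname{MI}(x;X_1,\dots,X_T)\le\sum_t\operatorname{MI}\big((x,(Z_s)_{s<t});X_t\big)=\sum_t\operatorname{MI}(W_t;W_t+Z_t)\le CT\omega(\varepsilon).$$
Choose $J$ so that $b\varepsilon_T/2\le\varepsilon\le b\varepsilon_T$, with $b$ small. The definition of $\varepsilon_T$ gives $T\omega(\varepsilon)\le Cb^{1/p}J$, so the information is at most $J/32$. By Fano's inequality, every estimate of $x$ errs with probability at least $1/2$. By (12), the functions $\varphi_x^\circ$ are separated by $c\varepsilon_T$, and the result follows.

Suppose next that $P$ has an atom. Then $\omega(r)\ge c$ for all $r>0$, so $\varepsilon_T$ is of order $T^{-p}$. We use the argument behind the van Trees inequality. Take $J=2T$, give $x$ the density $\varpi(x)=\prod\cos^2(\pi x_l/2)$, and reveal all the innovations. The data are then an affine function of $x$. Let $\Pi$ be the projection onto the kernel of its linear part, so that $\operatorname{tr}\Pi\ge T$.

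An estimate $\widehat x\in[-1,1]^J$ is constant along this kernel. Conditionally on the innovations and on any randomization, integration by parts gives
$$E[(\widehat x-x)^t\,\Pi\nabla\log\varpi]=\operatorname{tr}\Pi,\qquad E|\Pi\nabla\log\varpi|^2=\pi^2\operatorname{tr}\Pi .$$
Hence $E|\widehat x-x|^2\ge T/\pi^2$. Since $|\widehat x-x|^2\le8T$, we have $\Pr(|\widehat x-x|^2\ge T/20)\ge c$. Given $\widetilde\varphi$, let $\widehat x$ minimize $\|\widetilde\varphi-\varphi_x^\circ\|$, and apply (12). □

If $I(P)<\infty$, then $cr^2\le\omega(r)\le I(P)r^2/4$ for $r\le1$. Condition 3 therefore holds, and $\varepsilon_T$ is of order $T^{-p/(2p+1)}$. This proves Theorem 1(iii).

PROOF OF THE COROLLARY. A log-concave density has monotone likelihood ratios under translation, so Condition 4 holds. By Prékopa's theorem, the affinity $1-h^2(P,P_w)/2$ is an even log-concave function of $w$. Its negative logarithm is thus convex and vanishes at zero, and it is comparable to $h^2(P,P_w)$ for small $w$. This gives Condition 3 with $\alpha_0=1$, and hence $\varepsilon_T\ge cT^{-p/(p+1)}$. Also, $p/(p+1)<p-1/2$ when $p>1$. For uniform and exponential laws, $\omega(r)$ is of order $r$.

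For a gamma law with shape $\alpha<2$, direct integration shows that $\omega(r)$ is of order $r^\alpha$. Before standardization, the likelihood ratio is $e^w(1-w/z)^{\alpha-1}$ on the common support, so Condition 4 holds. Laws with an atom satisfy Conditions 3 and 4 by definition. Theorem 2 applies in each case. □
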